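# A Sharp Separation Threshold for the Local Convergence of EM on Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to the true means the population EM algorithm must start in order to learn a mixture of $K$ equally weighted Gaussians with identity covariance. Existing guarantees assume a separation $R\ge C\sqrt{\log K}$. The known reason for this scale is a bound on sample complexity, which does not apply to population EM. We prove that local convergence has a sharp threshold at $R=\sqrt{8\log K}$. A constant factor above it, EM converges from a constant fraction of the separation. A constant factor below it, the likelihood can have a spurious local maximum within $O(1/\sqrt{\log K})$ of the truth, and this distance is optimal near the threshold. We also bound the worst-case radius of attraction from both sides at smaller separations. At constant separation it equals $\exp(-(\log K)^{2-o(1)})$, and a ball of such a radius around the truth can contain $2^{K/2}$ spurious local maxima.

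## 1. INTRODUCTION

The balanced spherical Gaussian mixture model (GMM) is the basic test case for the EM algorithm [5]. Its density is

$$p_{\mu^*}(x)=\frac1K\sum_{i=1}^K(2\pi)^{-d/2}e^{-\|x-\mu_i^*\|^2/2},\tag{1}$$

and the task is to recover the means $\mu_i^*\in\mathbb R^d$. Guarantees are usually stated in terms of the separation $R_{\min}=\min_{i\ne j}\|\mu_i^*-\mu_j^*\|$. Since EM can fail from a poor start [6], they also require an initial guess near $\mu^*$.

Segol and Nadler [13] asked how small the separation and how large the initial error can be if population EM is still to reach $\mu^*$. They proved that an error $\lambda R_{\min}$ with $\lambda<\frac12$ is allowed once $R_{\min}$ exceeds about $8\frac{1+2\lambda}{1-2\lambda}\sqrt{\log K}$. The scale $\sqrt{\log K}$ is often called optimal, because smaller separations require superpolynomially many samples [11]. As noted in [13], this is no obstacle with infinite data, where EM might converge from a good enough start even at constant separation. The size of the attraction region was left open there.

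We study the worst case of this question. Let $\rho(K,R)$ be the largest initial error from which population EM converges on every mixture (1) with $R_{\min}\ge R$, in every dimension. Our results, as $K\to\infty$ with $\alpha$ fixed, are as follows.

| Separation | $\rho(K,R)$ |
|---|---|
| $R^2=\alpha\log K$, $\ \alpha>8$ | $\Theta(\sqrt{\log K})$ |
| $R^2=\alpha\log K$, $\ 7.9\le\alpha<8$ | between $(\log K)^{-5}$ and $O(1/\sqrt{\log K})$ |
| $R^2=\alpha\log K$, $\ 4\le\alpha<7.9$ | between $K^{-O(1)}$ and $O(1/\sqrt{\log K})$ |
| $R^2=\alpha\log K$, $\ 0<\alpha<4$ | $K^{-\Theta(1)}$ |
| $R\ge1$ fixed | $\exp(-(\log K)^{2-o(1)})$ |

Our first contribution is the threshold at $\alpha=8$ (Theorem 3.1 and Proposition 3.2). Below it, a guarantee of the form "EM converges from error $\lambda R_{\min}$" is false for every $\lambda>0$. The cause is a spurious local maximum in which every fitted mean is within $o(1)$ of its own true mean, although the true means are $\Theta(\sqrt{\log K})$ apart.

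Our second contribution is a pair of nearly matching bounds at small separation (Theorems 3.4 and 3.5). EM does converge locally at constant separation, with a radius that depends neither on $d$ nor on the largest distance between the means. That radius is, however, smaller than every negative power of $K$.

The example behind the threshold has one central component and $K-1$ others in nearly orthogonal directions. When $R_{\min}<\sqrt{8\log K}$, the tails of the outer components together can cover the central one. We arrange them so that it is visible only in a thin slab around a hyperplane. A Gaussian agrees with its mirror image on the mirror, so reflecting the central mean costs little likelihood. Moving it there continuously costs more.

### 1.1 Previous work

For two equally weighted components, local convergence was proved in [1] and global convergence in [4, 16]. For general $K$, the first guarantees [18, 20] required a separation of order $\sqrt{\min(d,K)}$, up to logarithms. Kwon and Caramanis [7] reduced this to $C\sqrt{\log K}$, and [13] enlarged the initialization region. Bing, Kong and Li [2] treat unknown weights and an unknown common covariance. All of these are sufficient conditions. We know of no earlier proof that population EM needs a growing separation to converge from a vanishing initial error.

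Spurious maxima were constructed by Jin et al. [6], and their structure was described by Chen et al. [3]. In those maxima, one fitted mean covers several true components or several fitted means share one. Xu, Hsu and Maleki [17] showed that fixed unequal weights create spurious maxima already for $K=2$. Zhang et al. [19] prove a separation lower bound for gradient EM from a random start.

On the statistical side, Regev and Vijayaraghavan [11] and Qiao et al. [10] located the separation needed for polynomial sample complexity. Romanov, Bendory and Ordentlich [12] found a sharp statistical threshold for random means, given by channel capacity.

We borrow several tools. Matching moments by pigeonhole comes from [11], and the choice of dimension in Theorem 3.4(ii) parallels [10]. Testing with a nonnegative polynomial that vanishes on the support is classical in the method of moments [8, 15]. Localization by a window is used in [10], although our window is different. Theorem 3.3 uses a comparison inequality of Mourtada [9].

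## 2. PROBLEM SETUP AND NOTATIONS

### 2.1 Notations

Put $L=\log K$. The letters $c,C$ denote positive universal constants that may change between lines. We write $\gamma_v$ for the density of $\mathcal N(v,I)$, $Z$ for a standard Gaussian, and $\bar\Phi$ for the standard normal tail.

For an estimate $\mu=(\mu_1,\dots,\mu_K)$, set

$$\phi_i=\gamma_{\mu_i},\qquad \phi_i^*=\gamma_{\mu_i^*},\qquad \delta_i=\mu_i-\mu_i^*,\qquad E(\mu)=\max_i\|\delta_i\|.$$

Up to a constant, the negative population log-likelihood is $D(\mu)=\mathrm{KL}(p_{\mu^*}\|p_\mu)$. It vanishes only at the relabelings of $\mu^*$. A *spurious local maximum* is a local minimizer of $D$ with $D>0$.

For densities $p,p'$ and a function $g$, we use the standard inequalities

$$\frac{\big(\int g(p-p')\big)^2}{2\int g^2(p+p')}\le\int(\sqrt p-\sqrt{p'})^2\le \mathrm{KL}(p\|p')\le\int\frac{(p-p')^2}{p'}.\tag{2}$$

### 2.2 Population EM and its radius of attraction

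Let $w_i=\phi_i/\sum_j\phi_j$ and $X\sim p_{\mu^*}$. As in [13], the mixing weights are known. The EM update is

$$\mu_i^+=\mathbb E[w_i(X)X]\,/\,\mathbb E[w_i(X)].$$

Gradient EM with step size $s$ replaces $\mu_i$ by $\mu_i+s\,\mathbb E[w_i(X)(X-\mu_i)]$.

Put $W_i=K\,\mathbb E[w_i(X)]$. Since $\sum_k\phi_kw_i=\phi_i$, we have

$$W_i(\mu_i-\mu_i^+)=K\nabla_{\mu_i}D(\mu)=\sum_k\int(\phi_k-\phi_k^*)\,w_i\,(x-\mu_i),\tag{3}$$

$$K\,\mathbb E[w_i(X)g(X)]-\int\phi_i^*g=\sum_{k\ne i}\int\big[(\phi_k^*-\phi_k)w_i-(\phi_i^*-\phi_i)w_k\big]g.\tag{4}$$

The left side of (4) equals $W_i-1$ for $g=1$, and $W_i(\mu_i^+-\mu_i^*)$ for $g=x-\mu_i^*$.

**Definition 2.1.** $\rho(K,R)$ is the supremum of all $r$ such that, for every $d$ and every $\mu^*$ with $R_{\min}\ge R$, EM converges to $\mu^*$ from every $\mu$ with $E(\mu)\le r$.

Two estimates that start at the same point never separate, so $\rho(K,R)\le R/2$.

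**Lemma 2.2.** *Let $\mathcal T\subset\mathbb R^{Kd}$ be compact, and let $\mu\in\mathcal T$ satisfy $D(\mu)<\min_{\partial\mathcal T}D$. Then $D$ has a local minimum in the interior of $\mathcal T$, and the EM iterates from $\mu$ stay in $\mathcal T$. If also $D(\mu)<1/(6K)$, so do the gradient EM iterates for every $s\in(0,K]$.*

*Proof.* The first claim follows from compactness. By Jensen's inequality, every $v\in\mathbb R^{Kd}$ satisfies

$$D(v)-D(\mu)\le\frac12\sum_i\mathbb E[w_i]\big(\|v_i-\mu_i^+\|^2-\|\mu_i-\mu_i^+\|^2\big).\tag{5}$$

Hence $D(v)\le D(\mu)$ whenever $v_i=\mu_i+t_i(\mu_i^+-\mu_i)$ with $t_i\in[0,2]$. In particular this holds on the segment from $\mu$ to $\mu^+$, which therefore misses $\partial\mathcal T$.

A gradient EM step has $t_i=s\,\mathbb E[w_i]$. The triangle inequality in $L^2(w_i\,dx)$ and (2) give $\sqrt{\mathbb E[w_i]}\le K^{-1/2}+\sqrt{D(\mu)}$, so $t_i\le2$. Both claims follow by induction. ∎

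We call $\mathcal T$ a *trap* if it contains no relabeling of $\mu^*$ and some $\mu\in\mathcal T$ satisfies both inequalities of the lemma. A trap contains a spurious local maximum. It also contains an open set of initial points from which EM and gradient EM fail. We say it lies *within distance $r$* if $E\le r$ on $\mathcal T$.

## 3. LOCAL CONVERGENCE OF EM AND ITS FAILURE

### 3.1 The threshold

Our main result is that traps appear next to the truth once the separation falls slightly below $\sqrt{8\log K}$.

**Theorem 3.1.** *Let $K\ge C$, and suppose that*

$$\Gamma:=8\log K-4\log\log K-R^2\ge C.$$

*Then some mixture (1) in $\mathbb R^K$ with $R_{\min}\ge R$ has a trap within distance $C/\sqrt\Gamma$. In particular, $\rho(K,R)\le C/\sqrt\Gamma$.*

The next proposition shows that the constant $8$ is exact. It follows from the one-dimensional reduction of [13, Proposition 4.1], with the constants tracked.

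**Proposition 3.2.** *Let $R_{\min}\ge R\ge4$. If $E(\mu)\le \frac R2-\sqrt{2\log(5KR^2)}$, then $E(\mu^+)\le\frac12E(\mu)$.*

Thus $\rho\to\infty$ if $R-\sqrt{8\log K}\to\infty$, whereas $\rho\to0$ if $R\le\sqrt{8\log K}-1$. Just below the threshold, the distance in Theorem 3.1 also has the correct order.

**Theorem 3.3.** *Let $K\ge C$ and $R_{\min}^2\ge7.9\log K$. Then EM has no fixed point with $0<E(\mu)\le1/(44\sqrt{\log K})$. Moreover, it converges to $\mu^*$ whenever $E(\mu)\le(\log K)^{-5}$.*

### 3.2 Smaller separation

**Theorem 3.4.**

*(i) For each $\alpha\in(0,4)$ there is $\varepsilon>0$ such that $\rho(K,\sqrt{\alpha\log K})\le K^{-\varepsilon}$ for all large $K$.*

*(ii) Let $1\le R\le c\sqrt{\log K}$. Some mixture (1) with $d\le\log K$ and $R_{\min}\ge R$ has at least $2^{K/2}$ disjoint traps within distance*

$$\exp\left(-\frac{c\,\log^2K}{R^2\,\log^2(R^{-2}\log K)}\right).$$

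**Theorem 3.5.** *For all $K\ge2$ and $R\ge1$,*

$$\rho(K,R)\ge\exp\left(-C\log K-\frac{C\log^2K}{R^2}\right).$$

These five statements give the table in the introduction.

The traps also affect sample EM. For a fixed mixture, the empirical log-likelihood converges uniformly on compact sets, and (5) holds for empirical averages. So sample EM is confined to the same traps with probability tending to one as the sample grows.

Theorem 3.1 concerns fixed weights. For even $K$, the example of Theorem 3.4(i) has a symmetry group that is transitive on the components. Weights initialized at $1/K$ then stay there even if EM re-estimates them. Hence a separation of order $\sqrt{\log K}$ is necessary for that variant too.

Two gaps remain. The exponents in Theorems 3.4(ii) and 3.5 differ by a factor $\log^2(R^{-2}\log K)$. We also do not know where in $4\le\alpha\le7.9$ the radius becomes polynomially small.

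## 4. PROOFS FOR THE THRESHOLD

Throughout Sections 4.1 and 4.3, $K$ is larger than a universal constant. The lemmas of this section are proved in Appendix A.

### 4.1 A trap below the threshold

Define $b$ by $\bar\Phi(b)=1/K$. Then $b^2=2L-\log L+O(1)$ and $e^{-b^2/2}\le Cb/K$. For parameters $4\le M\le A\le b/10$, set

$$\tau=M/A,\qquad B=b+\sqrt{b^2-A^2}.$$

Then $1/b\le\tau\le1$ and $1.99b\le B\le2b$. Moreover,

$$A^2+(B-b)^2=b^2,\qquad\text{that is,}\qquad A^2+B^2=2Bb.\tag{6}$$

Write $x=(y,z)\in\mathbb R\times\mathbb R^{K-1}$. The true means are

$$\mu_k^*=\big((-1)^kA,\;Be_k\big)\quad(k<K),\qquad \mu_K^*=(\tau,0).$$

Let $\mu'$ agree with $\mu^*$ except that $\mu_K'=(-\tau,0)$. The trap will be

$$\mathcal T=\{\mu:\ \|\mu_k-\mu_k'\|\le\tau\ \text{ for all }k\}.$$

The constants in the next three lemmas do not depend on $M$ or $A$. The first lemma bounds the cost of the reflection.

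**Lemma 4.1.** $KD(\mu')\le C\tau^2/A^3$.

The second says that the outer means cannot move far without a large loss.

**Lemma 4.2.** *Every $\mu\in\mathcal T$ satisfies*

$$\max_{k<K}\|\delta_k\|^2\le CKD(\mu)+CK^{-0.9},\qquad \sum_{k<K}\|\delta_k\|^2\le CKD(\mu)+CK^{0.1}.$$

The third gives the barrier around the reflected central mean.

**Lemma 4.3.** *If $\mu\in\mathcal T$ and $\|\mu_K-\mu_K'\|=\tau$, then $KD(\mu)\ge c\,\tau^4/A$.*

*Proof of Theorem 3.1.* We have $\tau^4/A=M^2\tau^2/A^3$. Fix $M$ to be a large universal constant, and let $\mu\in\mathcal T$ satisfy $D(\mu)\le D(\mu')$. Lemmas 4.1 and 4.3 give $\|\mu_K-\mu_K'\|<\tau$. Lemmas 4.1 and 4.2 give $\|\mu_k-\mu_k'\|<\tau$ for $k<K$, because $A\ge M$ and $\tau\ge1/b$. Hence $D>D(\mu')$ on $\partial\mathcal T$.

Also $KD(\mu')<1/6$, and $\tau\le E\le3\tau$ on $\mathcal T$. So $\mathcal T$ contains no relabeling of $\mu^*$ and is a trap within distance $3M/A$.

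Now take $A=\sqrt{\Gamma/500}$, which lies in $[M,b/10]$. The outer means are at distance at least $\sqrt2B>2b$ from each other. By (6) and $B\ge2b-A^2/b$, their squared distance to $\mu_K^*$ is at least

$$(A-\tau)^2+B^2\ge2Bb-2M\ge4b^2-2A^2-2M.$$

Therefore $R_{\min}^2\ge R^2+\Gamma-\Gamma/250-C\ge R^2$. ∎

### 4.2 Convergence above the threshold

*Proof of Proposition 3.2.* Let $r\ge0$ be the stated radius. For $j\ne k$, put $R_{jk}=\|\mu_j^*-\mu_k^*\|$ and $\kappa=R_{jk}/2-r$. Let $\Delta=\|\mu_j-\mu_k\|\ge2\kappa$ and $e=(\mu_j-\mu_k)/\Delta$. The function

$$\psi(x)=\frac{\|x-\mu_j\|^2-\|x-\mu_k\|^2}{2\Delta}$$

is affine with gradient $-e$. We have $\psi(\mu_k)=\Delta/2\ge\kappa$. By the triangle inequality,

$$\psi(\mu_k^*)\ge\tfrac12\big(\|\mu_k^*-\mu_j\|-\|\mu_k^*-\mu_k\|\big)\ge\kappa .$$

So $\psi(m)\ge\kappa$ for every $m$ on the segment $[\mu_k^*,\mu_k]$. Since $w_j\le\min(1,e^{-\Delta\psi})\le e^{-\kappa\psi}$, every such $m$ satisfies

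$$w_j\gamma_m\le e^{-\kappa^2/2}\gamma_{m+\kappa e}.\tag{7}$$

The difference $\phi_k-\phi_k^*$ is the average of $\gamma_m\langle x-m,\delta_k\rangle$ over this segment. For $i\in\{j,k\}$ and a unit vector $u$, (7) and Cauchy–Schwarz give

$$\left|\int(\phi_k-\phi_k^*)w_j\langle x-\mu_i^*,u\rangle\right|\le e^{-\kappa^2/2}\sqrt{(1+\kappa^2)\big(1+\tfrac94R_{jk}^2\big)}\,E(\mu)\le R_{jk}^2e^{-\kappa^2/2}E(\mu).$$

The coefficient $R_{jk}^2e^{-\kappa^2/2}$ decreases in $R_{jk}\ge R$, so it is at most $1/(5K)$. By (4), $W_i\|\mu_i^+-\mu_i^*\|\le\frac25E(\mu)$. Finally, (7) gives $W_i\ge1-\sum_{j\ne i}\int\phi_i^*w_j\ge\frac45$. ∎

### 4.3 Convergence just below the threshold

Let $r_0=1/(44\sqrt L)$ and $d_{ik}=\|\mu_i-\mu_k\|$. Define

$$s_i=\langle x-\mu_i,\delta_i\rangle,\qquad P_{ik}=P_{ik}(\mu)=\int\phi_iw_k .$$

The matrix $P$ is symmetric and stochastic, and $\phi_i^*=\phi_i\,e^{-s_i-\|\delta_i\|^2/2}$. The next lemma shows that few components can be covered by the others, and that none is covered too deeply.

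**Lemma 4.4.** *Let $R_{\min}^2\ge7.9L$ and $E(\mu)\le r_0$. For all $i\neq k$ and all unit vectors $u$:*

*(a) $P_{ik}\le K^{-0.987}$ and $P_{ii}\ge K^{-0.027}$. The off-diagonal entries of $P$ sum to at most $4K^{0.882}$.*

*(b) $\int\phi_iw_i\,\mathbf 1\{|\langle x-\mu_i,u\rangle|\ge r_0\}\ge P_{ii}/2$.*

*(c) $\int|\phi_k-\phi_k^*|\,w_i\,(1+d_{ik}+|\langle x-\mu_k,u\rangle|)\le CL(P_{ik}+K^{-3})\|\delta_k\|$.*

*(d) $\int|\phi_i-\phi_i^*-\phi_is_i|\,w_i\,|\langle x-\mu_i,u\rangle|\le CL^{3/2}P_{ii}\|\delta_i\|^2$.*

*(e) $P_{ik}(\mu)\le CP_{ik}(\mu^*)+K^{-3}$.*

*Proof of Theorem 3.3.* **Fixed points.** By (3),

$$K\langle\nabla D(\mu),\mu-\mu^*\rangle=\sum_{i,k}\int(\phi_k-\phi_k^*)w_is_i.$$

With $t=\|\delta_i\|\le r_0$, the term $k=i$ is $\int\phi_iw_i\,s_i(1-e^{-s_i-t^2/2})$. The function $s(1-e^{-s-t^2/2})$ is at least $-t^4/16$ everywhere, and at least $r_0^2t^2/4$ when $|s|\ge r_0t$. By (a) and (b), the term is at least

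$$P_{ii}r_0^2t^2/16\ge K^{-0.028}t^2 .$$

By (a), the off-diagonal part of $P$ has Frobenius norm at most $2K^{-0.052}$. By (c), the terms with $k\neq i$ therefore total at most $K^{-0.05}\sum_i\|\delta_i\|^2$ in absolute value. So $\nabla D(\mu)\ne0$ unless $\mu=\mu^*$.

**Convergence.** Suppose $E(\mu)\le L^{-3}$. By (4) and (c), $|W_i-1|\le0.1$. Call $i$ *exposed* if $1-P_{ii}(\mu^*)\le K^{-0.05}$. By (a), at most $4K^{0.932}$ indices are not exposed. Let $E'(\mu)$ be the largest $\|\delta_i\|$ over exposed $i$. Then (4), (c) and (e) give

$$E'(\mu^+)\le K^{-0.04}E(\mu).$$

For a general $i$ we use (3). By (d), its term $k=i$ equals $F_i\delta_i$ up to an error of norm $CL^{-3/2}P_{ii}\|\delta_i\|$, where

$$F_i=\int\phi_iw_i(x-\mu_i)(x-\mu_i)^\top .$$

By (b), the eigenvalues of $F_i$ lie in $[r_0^2P_{ii}/2,\,1]$. Hence $\|I-F_i/W_i\|_{op}\le1-r_0^2P_{ii}/3$.

By (a) and (c), the other indices that are not exposed contribute at most $K^{-0.05}E(\mu)$. The exposed ones contribute at most $C_1LE'(\mu)$, with $C_1$ universal. Altogether,

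$$E(\mu^+)\le(1-K^{-0.03})E(\mu)+C_1LE'(\mu).$$

Thus $V=E+2C_1LE'$ satisfies $V(\mu^+)\le(1-\frac12K^{-0.03})V(\mu)$. An initial error of at most $L^{-5}$ gives $V\le L^{-3}$, and induction completes the proof. ∎

## 5. PROOFS FOR SMALLER SEPARATION

### 5.1 Upper bounds on the radius

Both constructions store a sign pattern in one small coordinate. Given $a_1,\dots,a_K\in\mathbb R^n$, $\tau>0$ and $\sigma\in\{\pm1\}^K$, let $\mu^\sigma_k=(\tau\sigma_k,a_k)$. As before, write $x=(y,z)$.

**Lemma 5.1.** *Let $f=\frac1{2K}\sum_k(\sigma_k-\sigma_k')\gamma_{a_k}$. Then $\mathrm{KL}(p_{\mu^\sigma}\|p_{\mu^{\sigma'}})\le4\tau^2\|f\|_1$.*

*Proof.* Call the two densities $p$ and $p'$. Then $p-p'=(\gamma_\tau-\gamma_{-\tau})(y)f(z)$ and $|\log(p/p')|\le2\tau|y|$. Hence

$$\mathrm{KL}(p\|p')\le\int(p-p')\log\frac p{p'}\le2\tau\|f\|_1\int y\,(\gamma_\tau-\gamma_{-\tau})(y)\,dy=4\tau^2\|f\|_1.\qquad∎$$

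*Proof of Theorem 3.4(i).* Take $a_k=\beta e_k\in\mathbb R^K$ with $\beta^2=\alpha L/2$, and $\sigma_k=(-1)^k$. Let $\mu^*=\mu^\sigma$, and start EM at $\mu^{-\sigma}$. Here $\|f\|_1=\mathbb E|K^{-1}\sum_k\sigma_kY_k|$, where the $Y_k=e^{\beta Z_k-\beta^2/2}$ are independent with mean one.

Choose $r\in(1,2]$ with $r\alpha<4$. The von Bahr–Esseen inequality [14] states that $\mathbb E|\sum\xi_k|^r\le2\sum\mathbb E|\xi_k|^r$ for independent centered $\xi_k$. Since $\mathbb EY_k^r=K^{r(r-1)\alpha/4}$,

$$\|f\|_1\le K^{-1}+4K^{-(r-1)(1/r-\alpha/4)}\le K^{-5\varepsilon}$$

for some $\varepsilon>0$ and large $K$. With $\tau=K^{-2\varepsilon}$, the initial error is $2\tau\le K^{-\varepsilon}$, and Lemma 5.1 gives $D(\mu^{-\sigma})=o(\tau^4)$.

Let the permutations that preserve $\sigma$ act simultaneously on the labels and on the coordinates of $z$. EM preserves the linear space of invariant configurations. This space contains $\mu^{-\sigma}$ and $\mu^*$, and no other relabeling of $\mu^*$. In it, the first coordinate of $\mu_k$ takes a value $t_+$ or $t_-$ according to $\sigma_k$.

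If $t_+=t_-=t$, then (2) with $g=(y-t)^2-1$ gives

$$D\ge c\,(t^2+\tau^2)^2/(1+t^4)\ge c\tau^4.$$

By (5), the polygonal path through the iterates never reaches such a point. Hence $t_+<t_-$ at every iteration, whereas $t_+-t_-=2\tau$ at $\mu^*$. ∎

For part (ii) we need many sign patterns with almost the same density. Put $T=L/R^2\le L$, which we may assume exceeds a large constant. The following lemma is proved in Appendix B.

**Lemma 5.2.** *There are integers $n\le L-1$, $\,2\le q\le T/\log T$ and $m\ge cLT/\log^2T$, a spacing $\eta\in[T^{-1/2},1]$, and points $a_1,\dots,a_K\in\{0,\eta,\dots,(q-1)\eta\}^n$ at mutual distance at least $R$, with the following property. For some $\Sigma\subset\{\pm1\}^K$ with $|\Sigma|\ge2^{3K/4}$, the function $f$ of Lemma 5.1 satisfies $\|f\|_1\le e^{-m}$ for all $\sigma,\sigma'\in\Sigma$.*

*Proof of Theorem 3.4(ii).* Take $\tau=e^{-m/10}\le\eta/2$, fix $\sigma\in\Sigma$, and let $\mu^*=\mu^\sigma$. For $\sigma'\in\Sigma\setminus\{\sigma\}$, let $\mathcal T_{\sigma'}$ be the cube of configurations whose coordinates all differ from those of $\mu^{\sigma'}$ by at most $\tau/2$. These cubes are disjoint, and on them $0<E\le e^{-m/20}$. By Lemma 5.1, $D(\mu^{\sigma'})\le e^{-m}$.

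Let $\mu\in\partial\mathcal T_{\sigma'}$, so that some coordinate $\mu_{kj}$ has moved by exactly $\tau/2$. Let $G=\{\pm\tau\}$ if $j$ is the first coordinate, and $G=\{0,\eta,\dots,(q-1)\eta\}$ otherwise. The polynomial $Q(t)=\prod_{a\in G}(t-a)^2$ is nonnegative and vanishes at the $j$-th coordinate of every true mean. On the other hand,

$$Q(\mu_{kj})\ge(\tau/2)^4(\eta/2)^{2q}.$$

Define $g(x)=\mathbb E\,Q(x_j+\mathrm iZ)$. For independent standard Gaussians $Z,Z'$ and $l\ge1$, we have $\mathbb E(Z'+\mathrm iZ)^l=0$. So every true or fitted mean $v$ satisfies

$$\int g\gamma_v=Q(v_j),\qquad \int g^2\gamma_v\le\mathbb E(q+|Z|+|Z'|)^{4q}\le(Cq)^{4q}.$$

Since $q\log(q/\eta)\le CT\le CL$, inequality (2) yields

$$D(\mu)\ge K^{-2}\tau^8e^{-Cq\log(q/\eta)}\ge e^{-0.8m}K^{-C}.$$

The ratio $m/L\ge cT/\log^2T$ is large. Hence this bound exceeds $e^{-m}$, and $e^{-m}<1/(6K)$. Every $\mathcal T_{\sigma'}$ is therefore a trap. ∎

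### 5.2 A lower bound on the radius

The main ingredient is a lower bound on the sensitivity of the density to the means. It holds uniformly in the dimension and in the diameter of the configuration, and is proved in Appendix B.

**Lemma 5.3.** *Let $\mu_1,\dots,\mu_K$ be at mutual distance at least $R\ge\frac12$. For all vectors $u_1,\dots,u_K$,*

$$\int\Big|\sum_k\phi_k(x)\langle x-\mu_k,u_k\rangle\Big|\,dx\ge e^{-CL(1+L/R^2)}\max_k\|u_k\|.$$

*Proof of Theorem 3.5.* Write $E=E(\mu)$ and $\|h\|_\mu^2=\int h^2/p_\mu\ge\|h\|_1^2$. With $s_i=\langle x-\mu_i,\delta_i\rangle$, we have $p_\mu-p_{\mu^*}=f-h$, where

$$f=\frac1K\sum_i\phi_is_i,\qquad h=\frac1K\sum_i\phi_i\big(e^{-s_i-\|\delta_i\|^2/2}-1+s_i\big).$$

If $E\le\frac14$, the fitted means are $R/2$-separated. Lemma 5.3 then gives $\|f\|_\mu\ge\kappa E$, with $\kappa=e^{-CL(1+L/R^2)}\le\frac12$. By Jensen's inequality,

$$\|h\|_\mu^2\le\frac1K\sum_i\big(e^{\|\delta_i\|^2}-1-\|\delta_i\|^2\big)\le E^4.$$

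For $E\le\kappa/2$, identity (3) now gives

$$\langle\nabla D(\mu),\mu-\mu^*\rangle=\int\frac{(f-h)f}{p_\mu}\ge\|f\|_\mu\big(\|f\|_\mu-E^2\big)\ge\frac{\kappa^2E^2}2.\tag{8}$$

Integrating along rays from $\mu^*$ shows that $D\ge\kappa^4/16$ wherever $E=\kappa/2$. By convexity of KL, $D\le E^2/2$ everywhere. By Lemma 2.2, iterates that start with $E\le\kappa^2/4$ remain in $\{E\le\kappa/2\}$.

By (5), $D(\mu)-D(\mu^+)\ge\frac12\|\nabla D(\mu)\|^2$. So the gradients along the iterates tend to zero, and (8) forces $E\to0$. ∎

## APPENDIX A: PROOFS FOR SECTION 4

Let $F=Kp_{\mu^*}$ and $G=Kp_\mu$. If $\|v-v'\|\le1$, then $\gamma_{v'}/\gamma_v-1$ has $L^{10}(\gamma_v)$ norm at most $C\|v-v'\|$. By Hölder's inequality, every set $S$ satisfies

$$\int_S|\gamma_{v'}-\gamma_v|\le C\|v-v'\|\Big(\int_S\gamma_v\Big)^{0.9}.\tag{9}$$

### A.1 Proof of Lemma 4.1

Let $z_+$ and $z_-$ be the maxima of $z_k$ over even and odd $k$. By (6),

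$$\sum_{k<K}\frac{\phi_k^*}{\gamma_0}=\sum_{k<K}e^{(-1)^kAy+B(z_k-b)}\ge e^{A|y|}\,e^{B(z_{\operatorname{sign}y}-b)}.$$

Also $|\gamma_{\mu_K^*}-\gamma_{\mu_K'}|\le2|\sinh(\tau y)|\,\gamma_0$. The last inequality in (2) gives

$$KD(\mu')\le4\max_\pm\mathbb E\big[e^{B(b-z_\pm)}\big]\int\sinh^2(\tau y)\,e^{-A|y|}\,dy,$$

where $z$ is standard Gaussian. Since $\sinh^2(\tau y)\le\tau^2y^2e^{2|y|}$ and $A\ge4$, the integral is at most $C\tau^2/A^3$.

It remains to bound the expectation. Each maximum involves at least $K/3$ coordinates. The function $\bar\Phi(t)e^{t^2/2}$ is decreasing, so $K\bar\Phi(b-t)\ge e^{bt/2}$ for $0\le t\le b$. Hence $\Pr(z_\pm\le b-t)\le\exp(-e^{bt/2}/3)$ in this range. As $B\le2b$,

$$\mathbb E\big[e^{B(b-z_\pm)};\,z_\pm\ge0\big]\le1+\int_0^bBe^{Bt}\exp(-e^{bt/2}/3)\,dt\le C.$$

On $\{z_\pm<0\}$, bound $z_\pm$ from below by one of its coordinates and use that the others are negative. This part is at most $e^{Bb+B^2/2}\,2^{1-K/3}\le1$. ∎

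### A.2 Proof of Lemma 4.2

The sets $V_k=\{z_k>z_j\text{ for all }j\ne k\}$, $k<K$, are disjoint. For distinct $j,k<K$, a Gaussian centered within distance $1$ of $\mu_j^*$ satisfies

$$\Pr(z_k\ge z_j)\le\bar\Phi(B/\sqrt2-1)\le K^{-1.9}.$$

A Gaussian centered on the $y$-axis gives $V_k$ mass $1/(K-1)$. By (9), both $\phi_K$ and $\phi_K^*$ give it mass at most $CK^{-0.9}$. Consequently,

$$\big\|\sqrt G\,\mathbf 1_{V_k}-\sqrt{\phi_k}\big\|_2^2\le\int_{V_k}(G-\phi_k)+\int_{V_k^c}\phi_k\le CK^{-0.9},$$

and the same holds for $F$ and $\phi_k^*$. Since

$$\big\|\sqrt{\phi_k}-\sqrt{\phi_k^*}\big\|_2^2=2\big(1-e^{-\|\delta_k\|^2/8}\big)\ge\|\delta_k\|^2/5,$$

we obtain $\|\delta_k\|^2\le C\int_{V_k}(\sqrt F-\sqrt G)^2+CK^{-0.9}$. By (2), these integrals sum to at most $KD(\mu)$. ∎

### A.3 Proof of Lemma 4.3

We may assume $KD(\mu)\le1$. Lemma 4.2 and Cauchy–Schwarz then give $\sum_{k<K}\|\delta_k\|\le CK^{0.55}$. We compare $F$ and $G$ on the slab

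$$S=\{|y|\le1/A,\ \ \max_kz_k\le b\}.$$

**The outer components.** By (6), for $k<K$,

$$\int_S\phi_k^*\le\frac CAe^{-A^2/2}\,\bar\Phi(B-b)\le\frac{Ce^{-b^2/2}}{A(B-b)}\le\frac C{AK}.$$

By (9), $\sum_{k<K}\int_S|\phi_k-\phi_k^*|\le CK^{-0.35}$. Every unit Gaussian gives $S$ mass at most $1/A$. Hence $\int_S(F+G)\le C/A$.

**The central component.** Write $\mu_K=(t,u)$, so that $(t+\tau)^2+\|u\|^2=\tau^2$ and $t\le0$. Let

$$\ell=\log\frac{\phi_K}{\phi_K^*}=(t-\tau)y+\langle u,z\rangle-\frac{t^2-\tau^2+\|u\|^2}2.$$

Let $\mathbb E_S$ denote expectation under $\gamma_0$ conditioned on $S$. We have $\int_S\gamma_0\ge c/A$, and $\phi_K^*\ge c\gamma_0$ on $S$. Therefore

$$\int_S|\phi_K-\phi_K^*|\ge\frac cA\,\mathbb E_S|e^\ell-1|.$$

Under $\mathbb E_S$ the coordinates are independent and $y$ is centered. Each $z_k$ has mean $O(b/K)$ and variance at least $\frac12$. There are two cases.

- If $\|u\|\ge\tau/2$, the variance of $\ell$ is at least $\tau^2/8$.
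- If $\|u\|<\tau/2$, then $|t^2-\tau^2|=|t+\tau|\,|t-\tau|\ge\frac{\sqrt3}2\tau^2$. Also $|\mathbb E_S\langle u,z\rangle|\le Cb/\sqrt K$. So $|\mathbb E_S\ell|\ge\tau^2/4$.

In both cases $\mathbb E_S\ell^2\ge\tau^4/16$. The law of $\ell$ is log-concave, so $\mathbb E_S\ell^4\le C(\mathbb E_S\ell^2)^2$. By the Paley–Zygmund inequality, $|\ell|\ge\tau^2/8$ with probability at least $c$. Thus $\mathbb E_S|e^\ell-1|\ge c\tau^2$.

**Conclusion.** Since $\tau^2/A\ge b^{-3}$, the outer components are negligible, and $\int_S|F-G|\ge c\tau^2/A$. Inequality (2) with $g=\operatorname{sign}(F-G)\mathbf 1_S$ gives $KD(\mu)\ge c\tau^4/A$. ∎

### A.4 Proof of Lemma 4.4

For $i\ne k$ we have $d_{ik}\ge2.81\sqrt L$, and

$$P_{ik}\le\int\sqrt{\phi_i\phi_k}=e^{-d_{ik}^2/8}\le K^{-0.987}.\tag{10}$$

**(a)** Under $\phi_i$, we have $1/w_i=1+\sum_{k\ne i}e^{d_{ik}\zeta_k-d_{ik}^2/2}$, where each $\zeta_k$ is standard Gaussian. The event $H=\{\max_k\zeta_k\le\sqrt{2L}\}$ has probability at least $\frac12$, and

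$$\int_H\frac{\phi_i}{w_i}\le1+K\bar\Phi\big((2.81-\sqrt2)\sqrt L\big)\le2K^{0.026}.$$

Cauchy–Schwarz gives $P_{ii}\ge K^{-0.026}/8\ge K^{-0.027}$.

Next, $1-\sum_iw_i^2\le2(1-\max_iw_i)$. So the off-diagonal entries sum to at most $2(K-\int\max_k\phi_k)$. We use the following result [9, Theorem 4.1]: if $U,U'\subset\mathbb R^n$ are finite and some map $U\to U'$ decreases no distance, then

$$\int\max_{v\in U}\gamma_v\le\int\max_{v\in U'}\gamma_v .$$

After padding with zero coordinates, apply it to $U=\{\beta e_k\}_{k\le K}$ with $\beta=2.81\sqrt{L/2}$, and to $U'=\{\mu_k\}_{k\le K}$. This gives

$$1-\frac1K\int\max_k\phi_k\le\Pr\Big(\beta+Z_1\le\max_{k\ge2}Z_k\Big)\le\bar\Phi(\beta-1.5\sqrt L)+K\bar\Phi(1.5\sqrt L)\le2K^{-0.118}.$$

**(b)** Let $g$ be the density of $\langle x-\mu_i,u\rangle$ under $\phi_iw_i/P_{ii}$. Since $\nabla_xw_i=w_i\sum_kw_k(\mu_i-\mu_k)$,

$$\sup g\le\int|g'|\le\frac1{P_{ii}}\int\phi_iw_i\Big(|\langle x-\mu_i,u\rangle|+\sum_kw_kd_{ik}\Big).$$

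Values of $|\langle x-\mu_i,u\rangle|$ or $d_{ik}$ above $5\sqrt L$ contribute at most $K^{-2}$ to the last integral, by the Gaussian tail bound and (10). So $\sup g\le11\sqrt L$, and the interval $(-r_0,r_0)$ has probability at most $\frac12$.

**(c)** The function $1-\phi_k^*/\phi_k$ has $L^4(\phi_k)$ norm at most $C\|\delta_k\|$. If $d_{ik}>10\sqrt L$, Hölder's inequality and (10) bound the integral by $C\|\delta_k\|d_{ik}e^{-d_{ik}^2/16}\le K^{-3}\|\delta_k\|$.

Otherwise, consider the set where $|s_k|\le10\sqrt L\|\delta_k\|$ and $|\langle x-\mu_k,u\rangle|\le10\sqrt L$. There the integrand is at most $CL\|\delta_k\|\phi_kw_i$. The complement has $\phi_k$-measure at most $2K^{-50}$. By Hölder's inequality it contributes at most $K^{-3}\|\delta_k\|$.

**(d)** Use the same set with $k=i$. On it, $|1-\phi_i^*/\phi_i-s_i|\le CL\|\delta_i\|^2$. This function has $L^4(\phi_i)$ norm at most $C\|\delta_i\|^2$. So the complement contributes at most $K^{-3}\|\delta_i\|^2\le P_{ii}\|\delta_i\|^2$.

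**(e)** Along the segment $\mu^*+t(\mu-\mu^*)$,

$$\frac{dP_{ik}}{dt}=\int\phi_iw_k\Big(s_i+s_k-\sum_jw_js_j\Big).$$

Here the means are evaluated at time $t$, and the vectors $\delta_j$ in $s_j$ are held fixed. The parts with $|s_j|\le1$ contribute at most $3P_{ik}$. For the rest, use $\phi_iw_k\le\min(\phi_i,\phi_k)$ and $\phi_iw_kw_j\le\phi_j$. This bounds them by

$$3\sum_j\int\phi_j|s_j|\,\mathbf 1\{|s_j|>1\}\le K^{-4}.$$

Grönwall's inequality gives the claim. ∎

## APPENDIX B: PROOFS FOR SECTION 5

### B.1 Proof of Lemma 5.2

Let $u_0=c_1T/\log T$, where $c_1$ is a small constant and $T$ is large in terms of $c_1$. Set

$$n=\lceil L/\log u_0\rceil,\qquad u=K^{1/n},\qquad q=\lceil5u\rceil,\qquad m=\lfloor nu/12\rfloor,\qquad \eta=R/\sqrt n.$$

Then $u_0/2\le u\le u_0$ and $L/\log T\le n\le L-1$. These imply the stated bounds on $q$, $m$ and $\eta$. Also $R^2u\le c_1n$, so $e^3R^2q^2\le m$ if $c_1$ is small enough.

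**The points.** The number of integer points within distance $\sqrt n$ of a given one is at most $e^n(\sum_{j\in\mathbb Z}e^{-j^2})^n\le5^n$. Since $q^n\ge5^nK$, a greedy choice gives $g_1,\dots,g_K\in\{0,\dots,q-1\}^n$ at mutual distance at least $\sqrt n$. Put $a_k=\eta g_k$. These points are $R$-separated, and $\|a_k\|\le Rq$.

**The signs.** The number of monomials $\chi$ of degree at most $m$ in $n$ variables is

$$\binom{m+n}{n}\le(2em/n)^n\le K2^{-n}.$$

For each of them, $\sum_k\sigma_k\chi(g_k)$ is an integer of absolute value at most $Kq^m$. Moreover, $\log_2(2Kq^m+1)\le L^3\le2^n/4$. So the list of all these sums takes at most $2^{K/4}$ values. Let $\Sigma$ be a largest set of sign patterns with the same list.

**The densities.** For $\sigma,\sigma'\in\Sigma$, put $\theta_k=(\sigma_k-\sigma_k')/(2K)$. Then $\sum_k|\theta_k|\le1$, and $\sum_k\theta_ka_k^{\otimes l}=0$ for $l\le m$. Hence

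$$\|f\|_1^2\le\int\frac{f^2}{\gamma_0}=\sum_{j,k}\theta_j\theta_ke^{\langle a_j,a_k\rangle}\le\sum_{l>m}\frac{(Rq)^{2l}}{l!}\le\sum_{l>m}e^{-2l}\le e^{-2m}.\qquad∎$$

### B.2 Proof of Lemma 5.3

After scaling the $u_k$, relabeling and translating, assume $\|u_1\|=\max_k\|u_k\|=1$ and $\mu_1=0$. Suppose the integral is at most $\epsilon\in(0,1]$. For smooth $F$, let

$$\nu(F)=\sum_k\langle u_k,\nabla F(\mu_k)\rangle.$$

Then $|\nu(F)|\le\epsilon$ whenever $F(v)=\mathbb Eg(v+Z)$ with $|g|\le1$. We will transfer this bound to a function that isolates $\mu_1$.

**Step 1: a window around $\mu_1$.** Let

$$\Omega=\{x:\langle x,\mu_k\rangle\le2\sqrt L\,\|\mu_k\|\text{ for all }k\},\qquad \omega(v)=\Pr(v+\sqrt2Z\in\Omega).$$

Gaussian tail bounds give $\omega(0)\ge\frac12$ and

$$\omega(\mu_k)\le e^{-(\|\mu_k\|-2\sqrt L)_+^2/4}\le Ke^{-\|\mu_k\|^2/8}.$$

By Cauchy–Schwarz, $\|\nabla\omega\|\le\sqrt\omega$. So the functional $\tilde\nu(F)=\nu(\omega F)$ has the form

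$$\tilde\nu(F)=\sum_k\big[\theta_kF(\mu_k)+\omega(\mu_k)\langle u_k,\nabla F(\mu_k)\rangle\big],\qquad |\theta_k|,\ \omega(\mu_k)\le\sqrt Ke^{-\|\mu_k\|^2/16}.\tag{11}$$

If $Z'$ is an independent copy of $Z$, then $Z+Z'$ and $Z-Z'$ are independent. Thus

$$\omega(v)\,\mathbb Eg(v+\sqrt2Z)=\mathbb E\big[\mathbf 1_\Omega(v+Z+Z')\,g(v+Z-Z')\big].$$

For $|g|\le1$, the right side is the mean of a function of $v+Z$ that is bounded by one. Hence $|\tilde\nu(F)|\le\epsilon$ for $F(v)=\mathbb Eg(v+\sqrt2Z)$. By smoothing and rescaling $g$, the same holds for $F(v)=\mathbb Eg(v/5+Z)$.

**Step 2: the moments of $\tilde\nu$ are small.** From now on, $\tilde\nu$ acts on the variable $v$. Let

$$\Lambda(z)=\tilde\nu\big(e^{\langle z,v\rangle/5-\|v\|^2/50}\big).$$

Since $\mathbb E[g(Z)\Lambda(Z)]=\tilde\nu(\mathbb Eg(v/5+Z))$, Step 1 gives $\mathbb E|\Lambda(Z)|\le\epsilon$.

The exponential above and its derivative in any unit direction of $v$ have $L^3(\gamma_0)$ norm at most $C(1+\|v\|)e^{\|v\|^2/25}$. By (11), $\|\Lambda\|_3\le CK^{3/2}$. Interpolation gives $\|\Lambda\|_2\le CK^{9/8}\epsilon^{1/4}$. With $M_j=\tilde\nu(v^{\otimes j})$ and the Frobenius norm on tensors,

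$$\|\Lambda\|_2^2=\sum_{j\ge0}\frac{\|M_j\|^2}{25^jj!},\qquad\text{so}\qquad\|M_j\|\le5^j\sqrt{j!}\,\|\Lambda\|_2.$$

**Step 3: radial moments.** Consider the matrix

$$N_j=\tilde\nu\big(\langle u_1,v\rangle\,v^{\otimes j}(v^{\otimes j})^\top\big).$$

Its Frobenius norm is at most $\|M_{2j+1}\|$. Its columns lie in the span of the vectors $\mu_k^{\otimes j}$ and of the derivatives of $v^{\otimes j}$ at $\mu_k$ in direction $u_k$. So its rank is at most $2K$, whatever $d$ and $j$ are. Using $\sqrt{(2j+1)!}\le4^jj!$, we get

$$|\operatorname{tr}N_j|\le\sqrt{2K}\,\|M_{2j+1}\|\le5\sqrt{2K}\;100^j\,j!\,\|\Lambda\|_2.$$

The entire function

$$h(\zeta)=\tilde\nu\big(\langle u_1,v\rangle e^{-\zeta\|v\|^2}\big)=\sum_{j\ge0}\frac{(-\zeta)^j}{j!}\operatorname{tr}N_j$$

therefore satisfies

$$|h(\zeta)|\le CK^2\epsilon^{1/4}\qquad\text{for }|\zeta|\le1/200.\tag{12}$$

**Step 4: analytic continuation.** In (11), the term $k=1$ contributes exactly $\omega(0)$ to $h$. Every other mean has norm at least $R$. So for $\operatorname{Re}\zeta\ge0$,

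$$|h(\zeta)-\omega(0)|\le CK^2(1+|\zeta|)\,e^{-R^2\operatorname{Re}\zeta}.\tag{13}$$

In particular, $|h(\zeta_0)|\ge\frac14$ at $\zeta_0=C(1+L/R^2)$.

On the region $\{\operatorname{Re}\zeta\ge0,\ |\zeta|\ge1/200\}$, consider

$$H(\zeta)=\frac{h(\zeta)}{1+\zeta}\,\epsilon^{-1/(800\zeta)}.$$

This function is analytic and bounded there. Its modulus is at most $CK^2$ on the imaginary axis by (13), and on the half circle by (12). By the Phragmén–Lindelöf principle, $|H(\zeta_0)|\le CK^2$. Hence

$$\epsilon^{-1/(800\zeta_0)}\le CK^2(1+\zeta_0)\le K^C,$$

which is the required bound $\epsilon\ge e^{-CL(1+L/R^2)}$. ∎

## REFERENCES

[1] S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Ann. Statist.* 45, 2017.

[2] X. Bing, D. Kong and B. Li. Convergence and optimality of the EM algorithm under multi-component Gaussian mixture models. arXiv:2509.08237.

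[3] Y. Chen, D. Song, X. Xi and Y. Zhang. Local minima structures in Gaussian mixture models. arXiv:2009.13040.

[4] C. Daskalakis, C. Tzamos and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.

[5] A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B* 39, 1977.

[6] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *NeurIPS*, 2016.

[7] J. Kwon and C. Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. *COLT*, 2020.

[8] B. G. Lindsay. Moment matrices: applications in mixtures. *Ann. Statist.* 17, 1989.

[9] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

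[10] M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey and M. Zaheer. A Fourier approach to mixture learning. arXiv:2210.02415.

[11] O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.

[12] E. Romanov, T. Bendory and O. Ordentlich. On the role of channel capacity in learning Gaussian mixture models. *COLT*, 2022.

[13] N. Segol and B. Nadler. Improved convergence guarantees for learning Gaussian mixture models by EM and gradient EM. arXiv:2101.00575.

[14] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.

[15] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

[16] J. Xu, D. Hsu and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*, 2016.

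[17] J. Xu, D. Hsu and A. Maleki. Benefits of over-parameterization with EM. *NeurIPS*, 2018.

[18] B. Yan, M. Yin and P. Sarkar. Convergence of gradient EM on multi-component mixture of Gaussians. *NeurIPS*, 2017.

[19] Y. Zhang, M. Zhou, W. Xu, M. Fazel and S. S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551.

[20] R. Zhao, Y. Li and Y. Sun. Statistical convergence of the EM algorithm on Gaussian mixture models. *Electron. J. Statist.* 14, 2020.
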